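\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{Geometric Schedules for Biogas Production \\ by Competing Species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study long-run biogas production in a chemostat where any number of species, with different gas yields, compete for one substrate.
The growth functions are smooth, depend only on the substrate and satisfy a generic transversality condition, and the maximal dilution rate is large enough.
We ask two questions: 1.~which controls are near-optimal when the horizon is unknown, 2.~whether periodic operation is enough.
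For the first, we prove that the best guaranteed average production is approached by repeating a finite list of substrate set points, with durations multiplied by a fixed ratio at each repetition.
These geometric schedules also give the limits of the finite horizon and discounted values.
The three values do not depend on the initial condition, but they can be distinct, already for three Monod species.
For the second, we prove that periodic substrate regimes approach the best guaranteed average when there are at most three species.
In contrast, we construct four species with increasing growth functions for which a geometric schedule yields, at all large times, almost twice as much as any periodic dilution rate.
With $m$ producing species the gain over periodic substrate regimes is at most a factor $m$, and this factor is sharp.
\end{abstract}

\section{Introduction}

An anaerobic digester turns organic waste into methane through the activity of a microbial community.
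Species that live on the same substrate need not release the same amount of methane, and some, such as sulfate reducers, release none.
The feed rate therefore has two effects: it sets the current production, and it selects the species on which later production depends.

The dynamic optimization of biogas production was posed in \cite{S97} and has mostly been studied with one species.
Ghouali et al.\ \cite{GSH} solved the finite horizon problem on an invariant manifold, and Haddon and Hermosilla \cite{HH} studied bang-singular solutions away from it.
Since operators seldom know the horizon, Haddon, Ram\'irez and Rapaport \cite{HRR} looked for controls that do not depend on it.
They showed that the lower average, upper average and vanishing discount problems have the same value, attained by a most rapid approach to one steady state.
Their appendix gives a control with phases of doubling length, for which the average production does not converge.
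With one species, nothing is gained by such a control.

With several species, a periodic dilution rate can sustain competitors that a constant one cannot \cite[Chapter 7]{SW}.
Periodic operation is also the usual candidate for improving on a steady state, see for instance \cite{BRT}, and feedbacks for microbial production with several strains are studied in \cite{BCM}.
General results on long-run optimal control give conditions under which periodic solutions suffice, for instance in the plane \cite{AB}, or under which a limit value exists, such as nonexpansivity \cite{QR}.
The finite horizon and discounted values have the same limit if they converge uniformly in the state, and may have different limits otherwise \cite{LS,OV}.
Such conditions cannot be expected in a community, where selection may be irreversible and an arbitrarily rare species may take over.

The closest work comes from learning in games.
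Deng, Schneider and Sivan \cite{DSS} reduced play against a mean-based learner, over a known horizon, to a scale invariant control problem in which the largest cumulated payoff decides the reward.
Our auxiliary problem has the same form.
They showed that a static strategy is optimal against two actions but not always against three, and they noted that a path from a point to a multiple of it can be repeated.
Our finite horizon formula and our two-species result are analogues of their Theorems 9 and 7.
Guruganesh et al.\ \cite{G24} showed that, for contracts with such a learner, the advantage over static play disappears as the horizon becomes more uncertain.
The mechanism of our Monod example resembles their ``free-fall'' contracts.

This article is mainly concerned with the unknown horizon.
Under Assumptions \ref{a1}--\ref{a3} below, we prove that
\begin{itemize}
\item[-] for any number of species, controls with geometrically growing phases, like the one in the appendix of \cite{HRR}, are optimal up to an arbitrarily small loss (Theorem \ref{thm:main});
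\item[-] periodic regimes suffice for the lower average with up to three species, and can lose a factor arbitrarily close to two with four; with $m$ producers the sharp factor is $m$ (Theorems \ref{thm:three} and \ref{thm:sharp});
\item[-] the three values that coincide in \cite{HRR} are distinct for an open set of communities of three Monod species (Proposition \ref{prop:monod}).
\end{itemize}
The main step turns a long piece of an arbitrary trajectory into an exactly self-similar one, without assuming that the composition of the community is controllable.

Section \ref{secprelim} presents the model and the schedules.
Section \ref{secinfinite} characterizes the long-run values, and Section \ref{secper} compares them with periodic operation.
Section \ref{secappli} contains the examples.

\section{Preliminaries}
\label{secprelim}

We consider $n$ species of concentrations $x_i$ growing on a substrate of concentration $s$,
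\begin{equation} \label{eq:model}
 \dot s = u(s_{in}-s)-\sum_{i=1}^n \mu_i(s)x_i, \qquad \dot x_i=(\mu_i(s)-u)x_i ,
\end{equation}
where the biomass yields have been scaled to $1$.
Controls are measurable functions $u(\cdot)$ with values in $[0,u_{\max}]$, and the initial condition $\xi$ belongs to $[0,s_{in})\times(0,\infty)^n$.
The biogas produced up to time $t$ is
\[
 B(t)=\int_0^t \sum_{i=1}^n k_i\,\mu_i(s)x_i\,d\tau ,\qquad k_i\geqslant0 .
\]
Species $i$ is a \emph{producer} if $k_i>0$, and $m$ is the number of producers.
We set
\[
 \phi_i(s)=k_i\mu_i(s)(s_{in}-s), \qquad z=\frac{\sum_i x_i}{s_{in}-s},\qquad z_0=z(0).
\]
We write $\mu=(\mu_1,\dots,\mu_n)$ and $\one=(1,\dots,1)$.
The restriction of a vector $y$ to a set $I$ of species is $y_I$, and $|\cdot|$ is the maximum norm.

\begin{assumption} \label{a1}
Each $\mu_i$ is $C^\infty$ on $[0,s_{in}]$, vanishes at $0$ and is positive elsewhere.
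\end{assumption}

\begin{assumption} \label{a2}
We have $u_{\max}>\max(z_0,1)\,\max_{i,s}\mu_i(s)$.
\end{assumption}

\begin{assumption} \label{a3}
Let $I$ be a nonempty set of species, $s_1,\dots,s_r\in(0,s_{in}]$ and $w_1,\dots,w_r>0$, with $r\geqslant1$.
If $\sum_j w_j\mu_i(s_j)$ is the same for all $i\in I$, then the vectors $\mu_I(s_j)$, together with the vectors $\mu_I'(s_j)$ for $s_j<s_{in}$, span $\R^I$.
\end{assumption}

For two species, Assumption \ref{a3} says that, apart from the origin, the growth curves meet only transversally and not at $s_{in}$.
In general it holds for almost all values of the rate constants.

\begin{lemma} \label{lem:generic}
Under Assumption \ref{a1}, the functions $c_1\mu_1,\dots,c_n\mu_n$ satisfy Assumption \ref{a3} for almost every $c\in(0,\infty)^n$.
\end{lemma}

\begin{proof}
Consider the countably many smooth maps $(w,s)\mapsto\sum_{j\leqslant r}w_j\mu_I(s_j)$, where $w_j>0$ and each $s_j$ either ranges over $(0,s_{in})$ or is fixed at $s_{in}$.
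The assumption holds when, for each $I$, the vector $(1/c_i)_{i\in I}$ is a regular value of all these maps.
Sard's theorem gives the result.
\end{proof}

Assumptions \ref{a1}--\ref{a3} are in force until the end of Section \ref{secper}.

\subsection{Properties of the Dynamics}

Let $p_i=x_i/\sum_jx_j$, $\bar\mu=\sum_ip_i\mu_i(s)$ and $q(t)=\int_0^t\mu(s(\tau))\,d\tau$.
The change of variables of \cite{HRR} gives here
\begin{equation} \label{eq:szp}
 \dot s=(u-\bar\mu z)(s_{in}-s),\qquad \dot z=\bar\mu z(1-z),\qquad
 p_i(t)=\frac{x_i(0)e^{q_i(t)}}{\sum_jx_j(0)e^{q_j(t)}} .
\end{equation}
Thus $s$ stays in $[0,s_{in})$, and $z$ is monotone and stays between $z_0$ and $1$.
Since $\dot B=z\sum_ip_i\phi_i(s)$ and $\bar\mu|1-z|=|\dot z|/z$, every control satisfies
\begin{equation} \label{eq:z}
 \int_0^\infty\Big|\dot B-\sum_ip_i\phi_i(s)\Big|\,dt=\int_0^\infty|z-1|\sum_ip_i\phi_i(s)\,dt\leqslant s_{in}\,|\ln z_0|\,\max_ik_i .
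\end{equation}
The $x_i$ are bounded independently of the control.
We can therefore fix $M\geqslant1$ that bounds the $\mu_i$, the $\phi_i$ and $\dot B$, and such that
\begin{equation} \label{eq:Bq}
 B(t)\leqslant M\max_iq_i(t).
\end{equation}

\subsection{An Auxiliary Reward}

By \eqref{eq:szp}, over long times the reactor is dominated by the species with the largest $q_i$.
We say that $i$ \emph{leads} at $q\in\R^n$ if $q_i>q_j$ for all $j\neq i$.
We set $\Phi(q,s)=\phi_i(s)$ if $i$ leads at $q$, and $\Phi(q,s)=0$ if no species leads.
This function is lower semi-continuous.
It is unchanged when $q$ is multiplied by a positive number or translated along $\one$.

A \emph{signal} is a measurable function $\sigma$ of time with values in $[0,s_{in}]$.
We define
\[
 q^\sigma(t)=\int_0^t\mu(\sigma)\,d\tau,\qquad R_\sigma(t)=\int_0^t\Phi(q^\sigma,\sigma)\,d\tau .
\]
More generally, a \emph{path} is a solution of $\dot q=\mu(\sigma)$ from any initial point, and its \emph{reward} is $\int\Phi(q,\sigma)$.
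To multiply a path by $\theta>0$ means to replace it by $\theta q(\cdot/\theta)$.
This multiplies its duration and its reward by $\theta$.

\begin{defn}
A signal is \emph{self-similar} with ratio $\rho>1$ if $\sigma(\rho t)=\sigma(t)$ for all $t>0$.
It is a \emph{geometric schedule} if, in addition, its restriction to $[1,\rho)$ has finitely many steps, with values in $(0,s_{in})$.
We denote by $\G$ the set of geometric schedules.
For $\sigma\in\G$, the \emph{most rapid approach feedback} is
\[
 u_\sigma=\left|\begin{array}{ll}
 0 & \mbox{if } s>\sigma(\max(t,1)),\\
 \bar\mu z & \mbox{if } s=\sigma(\max(t,1)),\\
 u_{\max}\quad & \mbox{if } s<\sigma(\max(t,1)).
 \end{array}\right.
\]
\end{defn}

This feedback is admissible by Assumption \ref{a2}.
For a self-similar signal we have $R_\sigma(\rho t)=\rho R_\sigma(t)$, so $R_\sigma(t)/t$ is periodic in $\ln t$.

\begin{lemma} \label{lem:lsc}
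If $\sigma_l\to\sigma$ almost everywhere, then $(R_\sigma-R_{\sigma_l})^+\to0$ uniformly on bounded intervals.
This remains true if $R_{\sigma_l}$ is computed with data $(\mu,k)$ that converge uniformly to those of $R_\sigma$.
Every signal is an almost everywhere limit of geometric schedules, which can be taken of ratio $\rho$ if the signal is self-similar with ratio $\rho$.
\end{lemma}

\begin{proof}
Pointwise convergence follows from Fatou's lemma, and it is locally uniform because the rewards have a common Lipschitz constant.
For the last claim, approximate $\sigma$ by step functions on $[1/l,l)$, or on $[1,\rho)$ in the self-similar case, and extend by self-similarity.
\end{proof}

\begin{lemma} \label{lem:track}
Let $\sigma\in\G$ and let $B_T$ be the production under the feedback $u_{\sigma(\cdot/T)}$.
As $T\to\infty$, we have $B_T(tT)/T\geqslant R_\sigma(t)-o(1)$, uniformly for bounded $t$.
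In particular, $u_\sigma$ gives $B(t)\geqslant R_\sigma(t)-o(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The substrate stays below $\max(s(0),\max\sigma)<s_{in}$.
By \eqref{eq:szp} and Assumption \ref{a2}, it moves towards the current set point at a speed bounded away from zero, and remains there once it arrives.
There are $O(\ln T)$ changes of set point before time $tT$.
Hence $s=\sigma(\cdot/T)$ outside a set of measure $O(\ln T)$, and $q(tT)=Tq^\sigma(t)+O(\ln T)$.
If $i$ leads at $q^\sigma(t)$, it follows that $p_i(tT)\to1$.
Dominated convergence and \eqref{eq:z} give the first claim.
Taking for $T$ the powers of $\rho$ gives the second.
\end{proof}

\section{Infinite Horizon and Geometric Schedules}
\label{secinfinite}

As in \cite{HRR}, we consider the rewards
\[
 \underline J^\infty(u)=\liminf_{T\to\infty}\frac{B(T)}T,\qquad
 \overline J^\infty(u)=\limsup_{T\to\infty}\frac{B(T)}T,\qquad
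 J_\delta(u)=\delta\int_0^\infty e^{-\delta t}\dot B\,dt .
\]
Their suprema over all controls are $\underline V^\infty$, $\overline V^\infty$ and $V_\delta$, and we set $V^T=\sup_uB(T)/T$.
The value $\underline V^\infty$ is the average production that can be guaranteed for all large horizons at once.

\subsection{Approximation of Arbitrary Trajectories}

In this subsection we add time as a coordinate of index $0$, which $\Phi$ ignores, so that paths have velocity $\hat\mu=(1,\mu)$.
Let $\Cc$ be the convex hull of $\hat\mu([0,s_{in}])$, let $K=\R_+\Cc$, and let $E$ be the linear span of $K$.
The elements of $K$ are exactly the increments of paths.
We fix $\bar y\in\Cc$ in the interior of $K$ relative to $E$, and we write
\[
 y^\eta=\frac{y+\eta\bar y}{1+\eta},\qquad \Cc_c=\Big\{y\in\Cc:\ \max_{i\geqslant1}y_i\geqslant c\Big\}.
\]
For a solution of \eqref{eq:model}, we set $y(t)=(1,q(t)/t)\in\Cc$.

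The reward of a path is sensitive to small displacements when several species are nearly tied.
The next lemma allows us to adjust these species and later to undo the adjustment up to second order, so that successive adjustments do not amplify each other.

\begin{lemma} \label{lem:adjust}
For each $c>0$ there are $\gamma,L>0$ with the following property.
Let $y\in\Cc_c$, let $I$ be a nonempty set of species with $y_i\geqslant\max_{j\geqslant1}y_j-\gamma$ for $i\in I$, and let $b\in\R^I$ with $|b|\leqslant\gamma$.
Then there are $e^+,e^-\in E$ such that
\[
 y+e^\pm\in K,\qquad e^+_I=b,\qquad |e^\pm|\leqslant L|b|,\qquad |e^++e^-|\leqslant L|b|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Psi(w,s)=\sum_{j=0}^nw_j\hat\mu(s_j)$.
By Carath\'eodory's theorem, $\Cc=\Psi(\Omega)$, where $\Omega$ is the product of the unit simplex and $[0,s_{in}]^{n+1}$.
Fix $I$, and let $\Omega_I$ be the compact set of $\omega\in\Omega$ such that $\Psi(\omega)\in\Cc_c$ and all species of $I$ are maximal at $\Psi(\omega)$.

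At $\omega^*\in\Omega_I$, call \emph{free} the positive weights, and the levels in $(0,s_{in})$ that have a positive weight.
By Assumption \ref{a3}, the derivative of $\Psi_I$ in the free variables is onto.
For $(\omega,b)$ near $(\omega^*,0)$, the implicit function theorem gives a smooth displacement $\Delta(\omega,b)$ of the free variables with
\[
 \Delta(\omega,0)=0,\qquad \Psi_I(\omega+\Delta(\omega,b))=\Psi_I(\omega)+b .
\]
The weights stay non negative and the levels stay in $[0,s_{in}]$, so $\Psi(\omega+\Delta)\in K$.
By Taylor's formula, $e^\pm=\Psi(\omega+\Delta(\omega,\pm b))-\Psi(\omega)$ have the required properties.

Cover $\Omega_I$ by finitely many such open neighborhoods.
By compactness, for small $\gamma$ they contain every $\omega\in\Omega$ for which $y=\Psi(\omega)$ and $I$ satisfy the hypothesis.
As there are finitely many sets $I$, this concludes the proof.
\end{proof}

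We now replace one doubling period of a trajectory by a path with a prescribed start and a prescribed final direction.

\begin{lemma} \label{lem:block}
Let $c>0$ and $\varepsilon\in(0,1)$.
There are $\eta\in(0,\varepsilon)$ and $T_0$ with the following property.
Consider any control and any $T\geqslant T_0$ such that $y(t)\in\Cc_c$ on $[T,2T]$, and any $y'\in\Cc$ with $|y'-y(2T)|\leqslant\eta^2$.
Then there are $\theta\in[2,2+\varepsilon]$ and a path from $y(T)^\eta$ to $\theta\,(y')^\eta$ whose reward on $[1,t]$ is at least
\[
 \frac{B(tT)-B(T)}T-\varepsilon\qquad\mbox{for all } t\in[1,\theta].
\]
\end{lemma}

\begin{proof}
Take $\gamma$ from Lemma \ref{lem:adjust} and an integer $N$ with $M/N\leqslant\min(\gamma,\varepsilon)/4$.
We will choose $\eta$ small and then $T_0$ large.
The constants in $O(\cdot)$ do not depend on $\eta$, $T$ or the control.

Let $Y(t)=t\,y(tT)$ for $t\in[1,2]$.
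This is a path with signal $\sigma(t)=s(tT)$.
Put $t_j=1+j/N$, and let $I_j$ be the set of species within $\gamma$ of the maximal one at $Y(t_j)$.
On $[t_j,t_{j+1}]$, the other species stay at least $3\gamma/4$ below the maximum over $I_j$.

We first compare $B$ with rewards of translates of $Y$.
Let $G$ be a vector of independent standard Gumbel variables.
A classical identity \cite{McF} says that $i$ leads at $a+G$ with probability $e^{a_i}/\sum_le^{a_l}$.
By \eqref{eq:szp}, the sum $\sum_ip_i(tT)\phi_i(\sigma(t))$ is thus the expectation of
\[
 \Phi\Big(Y(t)+\frac{\ln x(0)+G}T,\ \sigma(t)\Big).
\]
For large $T_0$, the random translation has norm at most $\eta$ with probability at least $1-\eta$.
Using \eqref{eq:z}, we find for each $j$ a vector $a_j\in\R^n$ with $|a_j|\leqslant\eta$ and
\begin{equation} \label{eq:gumbel}
 \int_{t_j}^{t_{j+1}}\Phi(Y+a_j,\sigma)\,dt\geqslant\frac{B(t_{j+1}T)-B(t_jT)}T-O(\eta).
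\end{equation}

Next, let $\lambda=\sqrt\eta$ and $\beta_j=1+2j\lambda$.
We build a path through points
\[
 Z_j=\beta_jY(t_j)+\eta\bar y+r_j,\qquad r_0=0,\quad r_j\in E,\quad r_j=O(\eta^{3/2}).
\]
Given $Z_j$, let $b$ be the restriction to $I_j$ of $(\beta_j+\lambda)a_j-\eta\bar y-r_j$, so that $b=O(\eta)$.
Apply Lemma \ref{lem:adjust} to $Y(t_j)/t_j$ and $b/(\lambda t_j)$, and multiply the result by $\lambda t_j$.
We obtain $e^\pm\in E$ with
\[
 \lambda Y(t_j)+e^\pm\in K,\qquad e^+_{I_j}=b,\qquad e^\pm=O(\eta),\qquad e^++e^-=O(\eta^{3/2}).
\]
Since $Y(t_{j+1})-Y(t_j)\in K$, we also have $\lambda Y(t_{j+1})+e^-\in K$.
From $Z_j$ we apply in turn
\begin{itemize}
\item[-] a signal with increment $\lambda Y(t_j)+e^+$,
\item[-] the signal $\sigma$ on $[t_j,t_{j+1}]$, slowed down by the factor $\beta_j+\lambda$,
\item[-] a signal with increment $\lambda Y(t_{j+1})+e^-$.
\end{itemize}
We arrive at $Z_{j+1}$, with $r_{j+1}=r_j+e^++e^-$.
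On the middle piece the state is $(\beta_j+\lambda)Y(t)+O(\eta)$, and its components in $I_j$ are exactly those of $(\beta_j+\lambda)(Y(t)+a_j)$.
For small $\eta$, no species outside $I_j$ is maximal at either point.
The reward of this piece is therefore $\beta_j+\lambda\geqslant1$ times the left side of \eqref{eq:gumbel}.

Finally, since $Y(2)=2y(2T)$,
\[
 2\beta_N(y'+\eta\bar y)-Z_N=(2\beta_N-1)\,\eta\bar y+O(\eta^{3/2}).
\]
This vector lies in $E$, hence in $K$ for small $\eta$.
We append a signal with this increment and divide the whole path by $1+\eta$.
The result has the required ends, with $\theta=2\beta_N=2+O(\lambda)$.
At time $t_j+O(\lambda)$ its reward is at least $(B(t_jT)-B(T))/T-O(\eta)$.
Rewards and $B$ are $M$-Lipschitz, so the loss at any time is at most $2M/N+O(\lambda)$.
This is less than $\varepsilon$ for small $\eta$.
\end{proof}

These paths can be chained.
Apply the lemma at the times $T_j=2^jT$ with $y'=y(T_{j+1})$, and let $\theta_j$ be the resulting factors.
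Put $S_0=1$ and $S_{j+1}=\theta_jS_j$.
Multiplied by $S_j$, the $j$-th path runs from $S_jy(T_j)^\eta$ to $S_{j+1}y(T_{j+1})^\eta$, during the interval $[S_j,S_{j+1}]$.

\begin{proposition} \label{prop:approx}
Let $\varepsilon'>0$.
\begin{enumerate}
\item[(a)] For all large $T$ and for every control, there is a signal $\sigma$ with $R_\sigma(t)\geqslant B(tT)/T-\varepsilon'$ on $[0,1]$.
\item[(b)] For each $v>0$ there are $T_0$ and $l$ such that, if some control satisfies $B(t)\geqslant vt$ on $[T,2^lT]$ for some $T\geqslant T_0$, then some self-similar signal satisfies $R_\sigma(t)\geqslant(v-\varepsilon')t$ for all $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $c=\varepsilon'/(2M)$.
If $\max_iq_i(T)\leqslant cT$, any signal will do, by \eqref{eq:Bq}.
Otherwise choose $T'<T$ with $\max_iq_i(T')=cT$.
Then $T'\geqslant cT/M$, $B(T')\leqslant\varepsilon'T/2$, and $y(t)\in\Cc_{c/2}$ on $[T',2T]$.
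Let $l$ be the least integer with $2^lT'\geqslant T$; it is bounded in terms of $M/c$.
Go from the origin to $y(T')^\eta$ in unit time, and then chain $l$ paths of Lemma \ref{lem:block}, starting at $T'$.
As $S_j=2^j+O(\varepsilon)$ for $j\leqslant l$, the reward up to any $t\leqslant2^l$ is at least $(B(tT')-B(T'))/T'-O(\varepsilon)$.
Multiply the path by $T'/T$ and take $\varepsilon$ small.

For (b), use Lemma \ref{lem:block} with $c=v/M$; its hypothesis holds by \eqref{eq:Bq}.
The pairs $(y(t),B(t)/t)$ lie in a fixed compact set.
If $l$ is large, two of those with $t=2^jT$, $0\leqslant j<l$, are within $\eta^2$ of each other.
After renaming $T$, they correspond to $T$ and $2^hT$ with $h\geqslant1$, and $B(t)\geqslant vt$ on $[T,2^{h+1}T]$.
Chain $h$ paths, taking $y'=y(T)$ in the last one.
We get a path from $y(T)^\eta$ to $\rho\,y(T)^\eta$, where $\rho=S_h$.
Its multiples by all integer powers of $\rho$ form the path from the origin of a self-similar signal $\sigma$.

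Let $D_j=B(2^jT)/(2^jT)-R_\sigma(S_j)/S_j$ for $0\leqslant j\leqslant h$.
For $j<h$ and $t\in[1,\theta_j]$,
\begin{equation} \label{eq:deficit}
 \frac{R_\sigma(tS_j)}{S_j}\geqslant\frac{B(t\,2^jT)}{2^jT}-D_j-\varepsilon .
\end{equation}
Taking $t=\theta_j$ gives $D_{j+1}\leqslant(D_j^++(M+1)\varepsilon)/2$.
Also $D_0\leqslant D_h+\varepsilon$, because $R_\sigma(\rho)/\rho=R_\sigma(1)$.
Hence $\max_jD_j^+\leqslant(M+3)\varepsilon$.
Then \eqref{eq:deficit} gives $R_\sigma(t)\geqslant(v-(M+4)\varepsilon)t$ on $[1,\rho]$, and so for all $t>0$.
\end{proof}

\subsection{Characterization of the Value Functions}

\begin{theorem} \label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, the limits below exist and
\begin{align}
 \underline V^\infty&=\sup_{\sigma\in\G}\ \min_{t>0}\frac{R_\sigma(t)}t, \label{eq:low}\\
 V_0:=\lim_{\delta\to0}V_\delta&=\sup_{\sigma\in\G}\int_0^\infty e^{-t}R_\sigma(t)\,dt, \label{eq:disc}\\
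 \overline V^\infty=\lim_{T\to\infty}V^T&=\sup_{\sigma\in\G}\ \max_{t>0}\frac{R_\sigma(t)}t. \label{eq:up}
\end{align}
These values are the same for all $\xi$ and $u_{\max}$ satisfying Assumption \ref{a2}.
For each $\varepsilon>0$, one geometric schedule $\sigma$ gives $\underline J^\infty(u_\sigma)\geqslant\underline V^\infty-\varepsilon$ for all such $\xi$ and $u_{\max}$.
Moreover $\underline V^\infty\leqslant V_0\leqslant\overline V^\infty$, and $V_0=\overline V^\infty$ if and only if $\underline V^\infty=\overline V^\infty$.
\end{theorem}

\begin{proof}
Call $W_-$, $W_0$ and $W_+$ the three suprema.
They do not involve $\xi$ or $u_{\max}$.
By Lemma \ref{lem:lsc}, we may take the first over all self-similar signals and the other two over all signals.
By rescaling, $W_+=\sup_\sigma R_\sigma(1)$.
An integration by parts gives
\[
 J_\delta(u)=\int_0^\infty e^{-t}\,\delta B(t/\delta)\,dt .
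\]

Lemma \ref{lem:track} gives $\underline J^\infty(u_\sigma)\geqslant\min_tR_\sigma(t)/t$, and so $\underline V^\infty\geqslant W_-$.
It also gives $\overline V^\infty\geqslant W_+$, $\liminf V^T\geqslant W_+$ and, with Fatou's lemma, $\liminf V_\delta\geqslant W_0$.

Conversely, Proposition \ref{prop:approx}(b) gives $\underline V^\infty\leqslant W_-$, and part (a) gives $\overline V^\infty\leqslant\limsup V^T\leqslant W_+$.
Fix $A>0$, apply (a) with $T=A/\delta$, and multiply the path by $A$.
For small $\delta$ and every control we obtain
\[
 J_\delta(u)\leqslant W_0+A\varepsilon'+M\int_A^\infty te^{-t}\,dt .
\]
Hence $\limsup V_\delta\leqslant W_0$, and the three formulas are proved.
The inequalities between them follow from $\int_0^\infty te^{-t}dt=1$.

Suppose finally that $W_0=W_+>0$, and let $\sigma_j$ be a maximizing sequence in \eqref{eq:disc}.
The functions $W_+t-R_{\sigma_j}(t)$ are non negative and uniformly Lipschitz, and their integrals against $e^{-t}$ tend to $0$.
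So they tend to $0$ locally uniformly.
By Lemma \ref{lem:track}, the hypothesis of Proposition \ref{prop:approx}(b) then holds for every $v\in(0,W_+)$.
Thus $W_-=W_+$.
\end{proof}

\begin{remark} \label{rem:price}
Since $V^T$ converges, we get the exact long-run cost of not knowing the horizon:
\[
 \inf_{u(\cdot)}\ \limsup_{T\to\infty}\Big(V^T-\frac{B(T)}T\Big)=\overline V^\infty-\underline V^\infty .
\]
\end{remark}

\section{Comparison with Periodic Operation}
\label{secper}

A \emph{periodic regime} is a solution of \eqref{eq:model} for which $s(\cdot)$ is periodic, possibly constant, after some time.
By \eqref{eq:szp}, its state and its control are asymptotically periodic, and $B(T)/T$ converges.
Let $V_{per}$ be the supremum of these limits.

\subsection{General Bounds}

Let $\Phi_I$ be defined like $\Phi$, with the species outside $I$ ignored.

\begin{lemma} \label{lem:per}
Let $I$ be a nonempty set of species and let $\sigma^1,\dots,\sigma^r$ be signals of finite durations $\tau_l$, with $\tau=\sum_l\tau_l>0$.
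Suppose that each increment $q^{\sigma^l}(\tau_l)$ has equal components in $I$, and that the species of $I$ are maximal in the sum of these increments.
Then, for any $a^1,\dots,a^r\in\R^I$,
\[
 V_{per}\geqslant\frac1\tau\sum_{l=1}^r\int_0^{\tau_l}\Phi_I\big(a^l+q_I^{\sigma^l},\sigma^l\big)\,dt .
\]
\end{lemma}

\begin{proof}
We may suppose that the total increment is not zero, since otherwise the rewards vanish.
Let $I'\supset I$ be the set of its maximal components.
By Assumption \ref{a3}, the vector $\one$ is interior to the convex cone generated by $\mu_{I'}([0,s_{in}])$.

Fix $s_*\in(0,s_{in})$.
Call \emph{loop} a $C^1$ signal of finite duration, with values in $(0,s_{in})$, equal to $s_*$ near both ends.
The increments of loops in $\R^{I'}$ form a convex cone which is dense in the previous one, and which therefore contains a neighborhood of $\one$.
By concatenating rescaled copies of finitely many fixed loops, we can thus obtain any increment $b\in\R^{I'}$, modulo $\one$, in time $O(|b|)$.
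We call such a loop a \emph{correction}.

Approximate each $\sigma^l$ in $L^1$ by a loop, and append a correction that restores its increment in $\R^{I'}$ modulo $\one$.
By Fatou's lemma the loss of reward is arbitrarily small, and the species outside $I'$ remain non maximal.
We may thus suppose that the $\sigma^l$ are loops.

Replace $\sigma^l$ by $N$ copies of itself accelerated $N$ times, and $a^l$ by $a^l/N$.
Durations, increments and rewards are unchanged.
Join these pieces cyclically by corrections leading from each starting point $a^l/N$ to the next, modulo $\one$.
Add a correction that keeps the differences within $I$ and makes the total increments of $I'\setminus I$ smaller than those of $I$.
All the corrections take a time $O(1/N)$.
For large $N$, we obtain one loop $\sigma$ whose maximal species are exactly those of $I$, and whose average $\Phi_I$-reward from $a=a^1/N$ is at least the claimed bound, up to an arbitrarily small error.

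Now steer the reactor to $s_*$, reached at a time $t_*$.
Make $s$ follow a correction with increment $a$ on $I$, and then $\sigma$ repeated forever, all slowed down by a factor $\beta$.
The required control $u=\bar\mu z+\dot s/(s_{in}-s)$ is admissible for large $\beta$, by Assumption \ref{a2}.
The proportions outside $I$ tend to $0$.
At phase $t$ of the loop, those in $I$ are proportional to $x_i(t_*)e^{\beta(a_i+q_i^\sigma(t))}$.
Letting $\beta\to\infty$ and using \eqref{eq:z} gives the result.
\end{proof}

For each species, consider the following linear program over probability measures $\nu$ on $[0,s_{in}]$:
\begin{equation} \label{eq:P}
 P_i=\max\Big\{\int\phi_i\,d\nu:\ \int\mu_i\,d\nu\geqslant\int\mu_j\,d\nu\ \mbox{ for all } j\Big\}.
\end{equation}
The Dirac mass at $0$ is always feasible.

\begin{proposition} \label{prop:bounds}
Under Assumptions \ref{a1}--\ref{a3},
\[
 \max_iP_i\leqslant V_{per}\leqslant\underline V^\infty\leqslant V_0\leqslant\overline V^\infty\leqslant\sum_iP_i\leqslant m\,V_{per}.
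\]
If $n\leqslant2$, or $m=1$, or all the $k_i$ are equal, then $\overline V^\infty=\max_iP_i$.
If $\phi_1\geqslant\dots\geqslant\phi_n$, then $\underline V^\infty=\max_iP_i$.
\end{proposition}

\begin{proof}
Every $\nu$ is the distribution of a signal on $[0,1]$, so Lemma \ref{lem:per} with $I=\{i\}$ gives $P_i\leqslant V_{per}$.
Let $\sigma\in\G$ and let $A_i$ be the set of times in $[0,1]$ at which $i$ leads.
If $A_i$ is not empty, $i$ is maximal at $t_i=\sup A_i$, and so
\[
 \int_{A_i}\phi_i(\sigma)\,dt\leqslant\int_0^{t_i}\phi_i(\sigma)\,dt\leqslant t_iP_i .
\]
Hence $R_\sigma(1)\leqslant\sum_iP_i$.
Since $P_i=0$ when $k_i=0$, Theorem \ref{thm:main} gives the chain of inequalities and the case $m=1$.

For $n=2$, we have $\int_{A_1}(\mu_1-\mu_2)(\sigma)\,dt=(q_1^\sigma(1)-q_2^\sigma(1))^+\geqslant0$, and similarly for $A_2$.
So $R_\sigma(1)\leqslant|A_1|P_1+|A_2|P_2$.
If the $k_i$ are equal and $(i,s)$ maximizes $\phi_i(s)$, the Dirac mass at $s$ is feasible for $P_i$, and so $\Phi\leqslant P_i$.
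If the $\phi_i$ are ordered, let $i$ be the smallest index that leads at some time $t>0$.
Then $R_\sigma(t)\leqslant\int_0^t\phi_i(\sigma)\,d\tau\leqslant tP_i$.
If there is no such index, $R_\sigma=0$.
We conclude with \eqref{eq:low}.
\end{proof}

\subsection{The Case of Three Species}

\begin{theorem} \label{thm:three}
Under Assumptions \ref{a1}--\ref{a3}, if $n\leqslant3$ then $\underline V^\infty=V_{per}$.
\end{theorem}

\begin{proof}
Only $n=3$ remains.
If the claim fails, \eqref{eq:low} gives $v>V_{per}$ and $\sigma\in\G$ with $R_\sigma(t)>vt$ for all $t>0$.
Call \emph{excess} of a path its reward minus $v$ times its duration.
We work in the plane $\R^3/\R\one$, with radius $r(q)=\max_iq_i-\min_iq_i$.
It consists of three closed sectors $\Sigma_i$, on which $i$ is maximal, separated by three rays $\Sigma_{ij}=\Sigma_i\cap\Sigma_j$.
For paths of positive duration, the inequality $P_i<v$ and Lemma \ref{lem:per} give respectively:
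\begin{itemize}
\item[(F1)] a path in $\Sigma_i$ whose increment lies in $\Sigma_i$ has negative excess;
\item[(F2)] a closed path has negative excess.
\end{itemize}

\emph{Reduction to one turn around the origin.}
The path $q^\sigma$ never returns to the origin, by (F2), and it meets a ray at some time $t_0>0$, by (F1).
On $[t_0,\rho t_0]$ it splits into finitely many arcs, each contained in one sector and with both ends on rays.
Up to rescaling, they form a cycle.
Label each junction with the positive number $\alpha=(R_\sigma(t)-vt)/r(q^\sigma(t))$.
An arc from label $\alpha$ to label $\alpha'$, rescaled to go from radius $r$ to radius $r'$, satisfies
\begin{equation} \label{eq:label}
 \mbox{excess}\geqslant\alpha'r'-\alpha r .
\end{equation}
If two junctions lie on the same ray, with labels $\alpha\leqslant\alpha'$, keep only the arcs leading from the first to the second and label the merged junction $\alpha$.
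This preserves \eqref{eq:label}.
Repeating this, we obtain a cycle with at most one junction on each ray.

Let $\varrho$ be the factor by which one turn of this cycle multiplies the radius.
A turn started at radius $1$ from a junction of label $\alpha$ has excess at least $(\varrho-1)\alpha$.
By (F2), $\varrho\neq1$.
If $\varrho<1$, reach this junction by a rescaled initial piece of $q^\sigma$, of excess $\alpha$, and then turn indefinitely.
The path returns to the origin in finite time, with total excess at least $\alpha+(\varrho-1)\alpha/(1-\varrho)=0$, against (F2).
So $\varrho>1$, and a turn started from any junction has positive excess.
A cycle of one or two arcs lies in one sector and would contradict (F1).
There are therefore three arcs, one across each sector.

\emph{Removal of the weakest producer.}
Number the species so that $k_3\leqslant\min(k_1,k_2)$ and the sectors are crossed in the cyclic order $1,2,3$.
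Start on $\Sigma_{13}$ at radius $1$ and follow the arcs in $\Sigma_1$ and $\Sigma_2$.
Let $e_1$ and $e_2$ be their excesses, and let $1/D_0$ be the final radius, on $\Sigma_{23}$.

Now start the arc in $\Sigma_3$ at radius $1$, and let $\nu_j$ be the time it spends at each of its levels $s_j$.
It ends at radius $\varrho D_0$, so $\nu$ belongs to the polyhedron
\[
 \Pi=\Big\{\nu\geqslant0:\ \sum_j\nu_j(\mu_1-\mu_3)(s_j)=1,\quad D(\nu):=\sum_j\nu_j(\mu_3-\mu_2)(s_j)\geqslant D_0\Big\}.
\]
Its excess is at most $e(\nu)=\sum_j\nu_j(\phi_3(s_j)-v)$.
The turns started on $\Sigma_{13}$ and on $\Sigma_{12}$ show that
\[
 X_{13}(\nu)=D_0(e_1+e_2)+e(\nu)\qquad\mbox{and}\qquad X_{12}(\nu)=D_0e_2+e(\nu)+D(\nu)e_1
\]
are positive at this $\nu$.
Their difference has a constant sign on $\Pi$, so their minimum is affine on $\Pi$.
This minimum is bounded above: if $i$ is a fastest species at level $s$, then $\phi_3(s)\leqslant\phi_i(s)\leqslant P_i<v$, and so $e\leqslant0$.
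Hence $X_{13}$ and $X_{12}$ are both positive at some vertex $\nu$ of $\Pi$.
At a vertex, either $D(\nu)=D_0$ or only one $\nu_j$ is nonzero.

Suppose that $D(\nu)=D_0$.
By alternating the levels rapidly, with total times $\nu_j$, we go from radius $1$ on $\Sigma_{23}$ to radius $D_0$ on $\Sigma_{13}$, arbitrarily close to the straight segment.
The excess of this passage tends to $e(\nu)$.
Together with the other two arcs it forms a closed path of excess close to $X_{13}(\nu)>0$, against (F2).

Suppose instead that $\nu$ spends a time $\tau$ at a single level $s$.
Put $D=D(\nu)$ and $\vartheta=D/(1+D)$.
At this level, $\tau(\mu_1-\mu_2)=1+D$ and $\mu_3=\vartheta\mu_1+(1-\vartheta)\mu_2$.
Since $k_3$ is the smallest yield,
\begin{equation} \label{eq:mix}
 \phi_3(s)\leqslant\vartheta\phi_1(s)+(1-\vartheta)\phi_2(s).
\end{equation}
Let $\sigma^1$ consist of the level $s$ for a time $\vartheta\tau$, followed by the signal of the arc in $\Sigma_1$ started at radius $D$.
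Let $\sigma^2$ consist of the signal of the arc in $\Sigma_2$ ending at radius $1$, followed by the level $s$ for a time $(1-\vartheta)\tau$.
Each leaves $q_1-q_2$ unchanged.
Their total increment is that of a turn from $\Sigma_{12}$ which multiplies the radius by $D/D_0\geqslant1$, so species $1$ and $2$ are maximal in it.
Apply Lemma \ref{lem:per} with $I=\{1,2\}$, choosing $a^i$ so that $i$ leads throughout $\sigma^i$.
By \eqref{eq:mix} the total excess is at least $X_{12}(\nu)>0$.
Hence $V_{per}>v$, a contradiction.
\end{proof}

\section{Application to Particular Growth Functions}
\label{secappli}

\subsection{Three Monod Species with Distinct Values}

\begin{proposition} \label{prop:monod}
Let $s_{in}=100$, $(k_1,k_2,k_3)=(64/33,1,0)$ and
\[
 \mu_1(s)=\frac{2s}{1+s},\qquad\mu_2(s)=\frac{3s}{2+s},\qquad\mu_3(s)=\frac{4s}{4+s}.
\]
Under Assumption \ref{a2},
\[
 192=V_{per}=\underline V^\infty<197<V_0<\overline V^\infty\qquad\mbox{and}\qquad\overline V^\infty>204 .
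\]
The inequalities $\underline V^\infty<V_0<\overline V^\infty$ persist for all nearby Monod parameters and yields $k_i\geqslant0$.
\end{proposition}

\begin{proof}
A nontrivial combination of the $\mu_i$, $i\in I$, has at most $|I|-1$ positive zeros, counted with multiplicity.
So Assumption \ref{a3} can fail only if two curves meet at $s_{in}$ or all three meet at one positive level.
The three pairs meet at $s=1$, $2$ and $4$, so the assumption holds, as it does for nearby parameters.

We have the identities
\begin{align*}
 99-(100-s)\mu_1-291(\mu_1-\mu_2)&=\frac{2(s-1)^2(s+99)}{(1+s)(2+s)},\\
 192-(100-s)\mu_2-168(\mu_2-\mu_3)&=\frac{3(s-4)^2(s+32)}{(2+s)(4+s)}.
\end{align*}
Integrating them against the measures in \eqref{eq:P} gives $P_1,P_2\leqslant192$.
Equality holds for the Dirac masses at $1$ and $4$ respectively.
Since $\mu_2\leqslant\frac32\mu_1$, we have $\phi_1\geqslant\phi_2\geqslant\phi_3$, and Proposition \ref{prop:bounds} gives $V_{per}=\underline V^\infty=192$.

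Now hold a level just below $1$ until time $4$.
Species $1$ leads, and $q_2-q_3$ rises to about $4/5$.
Then hold the level $8$.
Species $2$ takes the lead almost at once, with $\phi_2(8)=220.8$, while $q_2-q_3$ decreases at rate $4/15$.
Just before this difference vanishes, near time $7$, switch to the level $4$, at which species $2$ keeps the lead forever.
In the limit, the reward rate is $220.8$ on $[4,7]$ and $192$ elsewhere.
Theorem \ref{thm:main} and Lemma \ref{lem:lsc} give $\overline V^\infty\geqslant192+28.8\cdot3/7>204$.
After dividing times by $5$, they give
\[
 V_0\geqslant192+28.8\,(e^{-4/5}-e^{-7/5})>197 .
\]
As $\underline V^\infty<\overline V^\infty$, the last claim of Theorem \ref{thm:main} gives $V_0<\overline V^\infty$.

For nearby parameters the $\phi_i$ remain ordered.
The $P_i$ are upper semi-continuous in the data, by weak compactness, and $V_0$ is lower semi-continuous, by Lemma \ref{lem:lsc}.
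So $\underline V^\infty<V_0$ persists, and $V_0<\overline V^\infty$ follows as before.
\end{proof}

By Remark \ref{rem:price}, every fixed control in this example loses more than five percent of the optimal production along some sequence of horizons tending to infinity.

\subsection{Increasing Growth Functions with the Largest Gain}

We say that a control \emph{has a mean} if $\frac1T\int_0^Tu\,dt$ converges as $T\to\infty$.
This covers all periodic and almost periodic controls, whatever the response of the reactor, as well as the controls of periodic regimes.

\begin{theorem} \label{thm:sharp}
Let $m\geqslant2$ and $\varepsilon>0$.
There is a community of $n=2m-1+m(m-1)/2$ species, $m$ of them producers, with increasing growth functions satisfying Assumptions \ref{a1} and \ref{a3}, such that under Assumption \ref{a2}
\[
 \underline V^\infty\geqslant m-\varepsilon\qquad\mbox{and}\qquad V_{per}\leqslant1+\varepsilon .
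\]
More generally, $\overline J^\infty(u)\leqslant1+\varepsilon$ whenever the mean growth rates $q(t)/t$ converge.
For $m=2$, that is for four species, $\overline J^\infty(u)\leqslant1+\varepsilon$ also holds for every control that has a mean.
\end{theorem}

The producers will take turns in a cycle.
Each of them, except the first, has a non-producing rival that caps its total output.
Each pair of producers has a non-producing generalist that prevents them from coexisting, but not from alternating over growing intervals.

\begin{proof}
\emph{The producers.}
Take $s_{in}=1$ and a large integer $N$.
Put $s_j=j/(mN)$ for $0\leqslant j\leqslant m$, and $s_{m+1}=1$.
The \emph{cycle} holds the level $s_j$ for a time $\tau_j=N^{1-j}$, for $j=1,\dots,m+1$.
Its duration $\tau$ lies in $[1,1+2/N]$, and the integral of $s$ over it is at most $2/N$.
For $1\leqslant i\leqslant m$, let
\[
 H_i=N^{2i-2}\sum_{j=i}^{m+1}\tau_j\in\big[N^{i-1},(1+2/N)N^{i-1}\big],\qquad A_i=\frac{H_m-H_i}{\tau_{m+1}}\geqslant0 .
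\]
Choose smooth non decreasing functions $\chi_i$, equal to $0$ on $[0,s_{i-1}]$ and to $1$ on $[s_i,1]$.
Choose a smooth non decreasing $\chi$ with $\chi(1)=1$ that vanishes wherever $(1-s)(2+A_1)\geqslant1$.
The producers are
\[
 \mu_i(s)=s+N^{2i-2}\chi_i(s)+A_i\chi(s),\qquad k_i=N^{1-i}.
\]
Then $\phi_1\leqslant1$, and all producers have the same increment over the cycle.

Start the cycle with the producers tied at $0$, and disregard their common term $s$.
During step $j\leqslant m$, the coordinate $q_j$ grows linearly from $0$ to $N^{j-1}$, while the other producers stay below $2N^{j-2}$.
So $j$ leads among the producers for a fraction at least $1-2/N$ of the step.
The integral of $\phi_j$ over these times is at least $(1-2/N)(1-1/N)\geqslant1-3/N$.

\emph{The non-producers.}
Put $\psi_i=\phi_i$ for $2\leqslant i<m$, and $\psi_m=k_m\mu_m\geqslant\phi_m$.
Since $\phi_i(1)=0$ and $A_m=0$, the integral of $\psi_i$ over the cycle is at most $k_i(H_i+2/N)\leqslant1+4/N$.
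For $2\leqslant i\leqslant m$, add a rival $i'$ with
\[
 \mu_{i'}=\mu_i+\iota\big(\psi_i-(1+5/N)\chi_1\big),
\]
where $\iota>0$ is so small that these functions have positive derivatives.
Over one cycle, $q_i-q_{i'}$ increases by at least $\iota/N$.
For $1\leqslant i<j\leqslant m$, add a generalist with $\mu_{ij}=(\frac12+\kappa)(\mu_i+\mu_j)$, where $\kappa>0$ will be small.

\emph{The lower bound.}
Place the cycle on $[t_0,t_0+\tau)$ and extend it to a self-similar signal $\sigma$ of ratio $\rho=1+\tau/t_0$.
Then $q^\sigma(t_0)$ and $R_\sigma(t_0)$ are $t_0/\tau$ times the increment and the reward of this cycle.
At $t_0$ the producers are tied, and each rival lags by at least $t_0\iota/(N\tau)$.
Fix $t_0\geqslant N\tau$ so large that each rival stays behind its producer throughout the cycle.
At any time when a producer leads among the producers, it is also ahead of all generalists once $\kappa$ is small enough.
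By Fatou's lemma, for small $\kappa$ the reward of the cycle is at least $m(1-4/N)$.
Hence, for large $N$,
\[
 \min_{t>0}\frac{R_\sigma(t)}t\geqslant\frac{R_\sigma(t_0)}{\rho t_0}\geqslant\frac{m(1-4/N)}{(1+1/N)(1+2/N)}>m-\varepsilon .
\]

By Lemma \ref{lem:generic}, we can multiply the growth functions by constants arbitrarily close to $1$ so that Assumption \ref{a3} holds.
Lemma \ref{lem:lsc} and Theorem \ref{thm:main} then give $\underline V^\infty\geqslant m-\varepsilon$.
Let $c=1+6/N$, which we may suppose less than $1+\varepsilon$.
With $\phi_i$ and $\psi_i$ recomputed, the perturbed functions satisfy
\begin{equation} \label{eq:caps}
 \phi_1\leqslant c,\qquad\mu_{i'}\geqslant\mu_i+\iota(\psi_i-c),\qquad\mu_{ij}\geqslant\frac{1+\kappa}2(\mu_i+\mu_j).
\end{equation}

\emph{Convergent mean growth rates.}
Suppose that $q(t)/t\to\bar q$, as in any periodic regime.
If $\bar q=0$, then $B(t)=o(t)$ by \eqref{eq:Bq}.
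Otherwise the last inequality in \eqref{eq:caps} shows that at most one producer is maximal at $\bar q$.
The proportions of all other producers tend to $0$.
If the maximal producer is $i=1$, then $\phi_i\leqslant c$.
If it is $i\geqslant2$, then
\[
 \iota\int_0^t(\phi_i(s)-c)\,d\tau\leqslant q_{i'}(t)-q_i(t)\leqslant o(t).
\]
In every case \eqref{eq:z} gives $\overline J^\infty(u)\leqslant c$.

\emph{Controls with a mean.}
Let $m=2$ and $U(t)=\int_0^tu\,d\tau=\bar ut+o(t)$.
Since $x_i=x_i(0)e^{q_i-U}$ is bounded, all four species satisfy $q_i\leqslant U+O(1)$.
If $\bar u=0$, then $B(t)=o(t)$ by \eqref{eq:Bq}, so suppose that $\bar u>0$.
By \eqref{eq:z}, species $1$ produces at most $c\ell+O(1)$ on any interval of length $\ell$.
The second inequality in \eqref{eq:caps} gives
\[
 (1+\iota k_2)\,q_2(t)\leqslant(\bar u+\iota c)\,t+o(t).
\]
If $k_2\bar u>c$, this implies $\limsup q_2(t)/t<\bar u$.
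Then $x_2\to0$ and $\overline J^\infty(u)\leqslant c$.

Suppose that $k_2\bar u\leqslant c$.
The last inequality in \eqref{eq:caps} gives $\min(q_1(t),q_2(t))\leqslant\bar ut/(1+\kappa)+o(t)$.
Fix $h>0$ with $Mh<\bar u\kappa/(1+\kappa)$.
For large $t$, one of the two producers is then exponentially small on the whole interval $[t,(1+h)t]$.
The total $s+\sum_ix_i$ equals $1+O(e^{-U})$, so $\limsup x_2\leqslant1$.
On this interval, species $2$ therefore produces
\[
 k_2\int_t^{(1+h)t}(\dot x_2+ux_2)\,d\tau\leqslant k_2\bar u\,ht+o(t)\leqslant cht+o(t).
\]
Whichever producer is small, we get $B((1+h)t)-B(t)\leqslant cht+o(t)$.
Summing over consecutive intervals of this form gives $\overline J^\infty(u)\leqslant c$.
\end{proof}

\section{Conclusions}

For a chemostat community satisfying Assumptions \ref{a1}--\ref{a3}, geometric schedules approach the best production that can be guaranteed without knowing the horizon.
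They also determine the discounted and finite horizon limits, and hence the long-run value of knowing the horizon.
Periodic regimes suffice for the guaranteed production with up to three species, but not in general with four.
The gain over them is at most the number of producers, and no smaller bound holds.

These results have limits.
We do not bound the number of set points needed for a given accuracy.
The growth functions of Theorem \ref{thm:sharp} are not concave and involve widely separated rates, and we do not know whether $\underline V^\infty>V_{per}$ can occur with Monod or Haldane functions alone.
Finally, the schedules rely on species that recover from exponentially small concentrations.
Reinoculation or demographic noise would limit the useful length of the phases, and their effect remains to be studied.

\end{document}
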